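\documentclass[a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\Nm}{\operatorname{Nm}}
\newcommand{\Tr}{\operatorname{Tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\numberwithin{table}{section}

\title{The largest finite rings in which Chebotar\"ev's theorem fails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By Chebotar\"ev's theorem, no minor of the complex Fourier matrix of prime size $p$ is zero. We ask how large a quotient of the ring of cyclotomic integers, of order prime to $p$, can be if some minor vanishes in it. The answer is $(p^{p/8}e^{O(p)})^{p-1}$. For $p\equiv3\pmod 4$, this size is already reached by reduction modulo a rational integer. Our explicit upper bound improves the finite field versions of Zhang, of Emmrich and Kunis, and of Caragea, Lee, Malikiosis and Pfander. The lower bound rests on an identity between Fourier minors and the Bombieri norm of a Pfaffian.

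\smallskip
\noindent\emph{2020 AMS Mathematics Subject Classification}: 11R18, 11T06, 15A15, 15B33, 65T50.
\end{abstract}

\section{Introduction}
Fix an odd prime $p$, put $\omega=\exp(2\pi i/p)$, and let
\[
F_p=\left(\omega^{ab}\right)_{a,b=0,\ldots,p-1}\in\Z[\omega]^{p\times p}
\]
be the Fourier matrix. Our starting point is the following classical result.

\begin{theorem}[Chebotar\"ev; see \cite{EI,SL,Tao}]\label{th:cheb}
Every square submatrix of $F_p$ has nonzero determinant.
\end{theorem}

We call a finite quotient of $\Z[\omega]$ \emph{admissible} if its order is prime to $p$; the zero ring is allowed. Examples are the fields $\F_{q^r}$, where $q\ne p$ is a prime and $r=\ord_p(q)$, and the rings
\[
R_N=(\Z/N)[X]/\Phi_p(X),\qquad p\nmid N,
\]
of order $N^{p-1}$. If $q$ is a prime with $\ord_p(q)=p-1$, then $R_q=\F_{q^{p-1}}$.

A minor may vanish in an admissible ring, and we ask how large the ring can be when this happens. Let $M_p$ be the largest order of an admissible ring in which some minor of $F_p$ is zero. Let $N_p$ be the largest $N$ prime to $p$ such that some minor is zero in $R_N$. Thus $N_p^{p-1}\le M_p$.

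\begin{theorem}[See Sections \ref{sec:upper} and \ref{sec:lower}]\label{th:main}
With absolute implied constants, we have
\begin{align*}
M_p^{1/(p-1)}&=p^{p/8}e^{O(p)}&&\text{for all odd primes }p,\\
N_p&=p^{p/8}e^{O(p)}&&\text{for all primes }p\equiv3\pmod4.
\end{align*}
\end{theorem}

The upper bound is explicit. Throughout, we write
\[
d=\frac{p-1}{2},\qquad n=\frac{p+1}{4},\qquad
T_p=n^{n/2}\left(\frac np\right)^{\frac{n(n-1)}{2(p-n)}}\le n^{n/2}.
\]

\begin{theorem}[See Section \ref{sec:upper}]\label{th:upper}
We have $M_p\le T_p^{p-1}$. In particular, if $q\ne p$ is a prime, $r=\ord_p(q)$ and $q^r>T_p^{p-1}$, then no minor of $F_p$ vanishes over $\F_{q^r}$. For $r=p-1$, the condition is $q>T_p$.
\end{theorem}

These results relate to earlier work as follows.
\begin{enumerate}
\item Zhang \cite{Zhang} proved the finite field version for $r=p-1$ and $q>\Gamma$, where $\Gamma$ is the largest value at $(1,\ldots,1)$ of the Schur polynomials involved.
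\item Emmrich and Kunis \cite{EK} replaced $\Gamma$ by a maximum of traces, which is much smaller in examples. Both constants grow at least like $e^{cp^2}$ for some $c>0$, see Remark \ref{rem:trace}.
\item Caragea, Lee, Malikiosis and Pfander \cite[Theorem 4.2]{CLMP} treat every $r$ under the condition $q^r>\Gamma^{p-1}$. Hadamard's inequality allows one to replace $\Gamma$ by $(p/2)^{p/4}$, compare \cite[Theorem 1.5]{CLMP}. Theorem \ref{th:upper} halves this exponent.
\item The arguments in \cite{Zhang,EK} bound a common divisor of the coefficients of a remainder modulo $\Phi_p$, without using that this divisor is prime. They are therefore bounds for $N_p$. By Theorem \ref{th:main}, no argument of this kind can improve the exponent $p/8$ for $p\equiv3\pmod4$. We know of no earlier work on the true growth of $M_p$ or $N_p$.
\end{enumerate}
Our lower bounds concern rings. We do not prove that the moduli we find have large prime factors, so we do not claim that Theorem \ref{th:upper} is sharp among fields. The growth of $N_p$ for $p\equiv1\pmod4$ also remains open.

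Finite field versions are used to show that principal minors of complex Fourier matrices of size $pq$ are nonzero, see \cite{Loukaki,CLMP}. The smallest such size left open in \cite{CLMP} is $143$, and it was settled by computer in \cite{GZW}. Corollary \ref{cor:principal} covers this size and others without evaluating any minor.

Section \ref{sec:pre} expresses $M_p$ and $N_p$ through Schur polynomials. Section \ref{sec:upper} proves the upper bound by studying the singular values of all Galois conjugates of a submatrix together. Section \ref{sec:lower} proves the lower bounds, using rows indexed by quadratic residues.

\section{Prerequisites}\label{sec:pre}
We identify $\Z/p$ with $\{0,\ldots,p-1\}$. For subsets $A=\{a_1<\ldots<a_k\}$ and $B=\{b_1<\ldots<b_k\}$, let $D_{A,B}=\det((F_p)_{A,B})$. The automorphisms $\sigma_l\colon\omega\mapsto\omega^l$, $l=1,\ldots,p-1$, satisfy
\begin{equation}\label{eq:galois}
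\sigma_l(D_{A,B})=\pm D_{l\cdot A,B}=\pm D_{A,l\cdot B}.
\end{equation}
For $0\ne z\in\Z[\omega]$, the norm $\Nm(z)=\prod_l|\sigma_l(z)|$ is the order of $\Z[\omega]/(z)$. The Schur polynomial
\[
s_A(x_1,\ldots,x_k)=\frac{\det(x_j^{a_i})_{i,j}}{\prod_{i<j}(x_j-x_i)}
\]
has integer coefficients, and we put $s_{A,B}=s_A(\omega^{b_1},\ldots,\omega^{b_k})$.

\begin{lemma}[See \cite{Mitchell,EI}]\label{lem:mitchell}
We have $s_A(1,\ldots,1)=\prod_{i<j}(a_j-a_i)/(j-i)$.
\end{lemma}

The proof of Theorem \ref{th:cheb} by Evans and Isaacs \cite{EI} also gives the following.

\begin{lemma}\label{lem:norm}
The element $s_{A,B}$ is nonzero, its norm is prime to $p$, and
\begin{equation}\label{eq:norm}
\Nm(D_{A,B})=p^{k(k-1)/2}\Nm(s_{A,B}).
\end{equation}
In an admissible ring, $D_{A,B}$ vanishes if and only if $s_{A,B}$ does. Consequently,
\[
M_p=\max_{\#A=\#B}\Nm(s_{A,B}).
\]
\end{lemma}

\begin{proof}
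The only prime ideal above $p$ is $(1-\omega)$. Modulo this ideal, $s_{A,B}$ equals $s_A(1,\ldots,1)$, which is not divisible by $p$ by Lemma \ref{lem:mitchell}. Each difference $\omega^{b_j}-\omega^{b_i}$ has norm $p$, which gives \eqref{eq:norm}. It also divides $p$, so it is invertible in every admissible ring. Hence the admissible rings in which $D_{A,B}$ vanishes are exactly the quotients of $\Z[\omega]/(s_{A,B})$.
\end{proof}

Since $1,\omega,\ldots,\omega^{p-2}$ is a basis of $\Z[\omega]$, it follows that $N_p$ is the largest integer which, for some $A$ and $B$, divides all coefficients of the remainder of $s_A(X^{b_1},\ldots,X^{b_k})$ modulo $\Phi_p(X)$. This is the remainder studied in \cite[Section 4]{EK}.

\section{The upper bound}\label{sec:upper}
Emmrich and Kunis sum the Schur polynomial over the column sets $l\cdot B$. We sum over the same column sets, but apply this to the Gram matrices. The first two moments of their eigenvalues then depend on $k$ and $p$ only. To pass from moments to determinants we use the function
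\[
h(x)=-\int_0^1\frac{\mathrm{d}t}{1-t+tx},\qquad 0<x\le1.
\]
It is increasing and concave, and it satisfies $\log x=(1-x)h(x)$.

\begin{lemma}\label{lem:moments}
Let $\#A=\#B=k$ with $1\le k\le p-1$, and put $\kappa=k(p-k)/(p-1)$. Then
\begin{equation}\label{eq:upper}
\frac{2}{p-1}\log\Nm(s_{A,B})\le\kappa\left(\log p+\frac{p-1}{p}\,h\Big(\frac{\kappa}{p}\Big)\right).
\end{equation}
\end{lemma}

\begin{proof}
For $l=1,\ldots,p-1$ let $V_l=(\omega^{lab})_{a\in A,b\in B}$ and $H_l=p^{-1}V_l^*V_l$. The matrix $p^{-1/2}V_l$ is an invertible submatrix of a unitary matrix, so the eigenvalues of $H_l$ lie in $(0,1]$. The diagonal entries of $H_l$ equal $k/p$. For $b\ne b'$, Parseval's identity gives
\[
\sum_{l=1}^{p-1}|(H_l)_{b,b'}|^2
=\frac1{p^2}\sum_{t=1}^{p-1}\Big|\sum_{a\in A}\omega^{at}\Big|^2
=\frac{pk-k^2}{p^2}=\frac{(p-1)\kappa}{p^2}.
\]
Let $\lambda$ run through the $k(p-1)$ eigenvalues of $H_1,\ldots,H_{p-1}$, with multiplicity. Taking the traces of $H_l$ and $H_l^2$, we get
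\[
\sum_\lambda\lambda=k(p-1)\frac kp,\qquad
\sum_\lambda\lambda^2=k(p-1)\frac{k^2+(k-1)\kappa}{p^2}.
\]
Since $kp-k^2-(k-1)\kappa=(p-k)\kappa$, this yields
\[
W:=\sum_\lambda(1-\lambda)=\frac{(p-1)^2\kappa}{p},\qquad
\sum_\lambda(1-\lambda)\lambda=W\cdot\frac{\kappa}{p}.
\]
Jensen's inequality with the weights $(1-\lambda)/W$ now shows
\[
\sum_\lambda\log\lambda=\sum_\lambda(1-\lambda)h(\lambda)\le W\,h\Big(\frac{\kappa}{p}\Big).
\]
On the other hand, by \eqref{eq:norm},
\[
\sum_\lambda\log\lambda=2\log\Nm(D_{A,B})-k(p-1)\log p
=2\log\Nm(s_{A,B})-(p-1)\kappa\log p.
\]
Comparing the last two displays proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
For $k=p$ we have $s_{A,B}=1$. For $1\le k\le p-1$ we have $1\le\kappa\le n$, because $k(p-k)\le(p^2-1)/4$. The bracket in \eqref{eq:upper} vanishes at $\kappa=1$ and increases with $\kappa$. So the right-hand side is nonnegative and at most its value at $\kappa=n$, which is
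\[
n\log p+\frac{n(p-1)}{p-n}\log\frac np
=n\log n+\frac{n(n-1)}{p-n}\log\frac np=2\log T_p.
\]
Lemma \ref{lem:norm} gives $M_p\le T_p^{p-1}$.
\end{proof}

\begin{example}
Table \ref{tab} compares the available criteria for primes $q$ with $\ord_p(q)=p-1$. For $p=5,7$, Theorem \ref{th:upper} covers all such primes. For $p=11,13$ it covers all of them except $q=2$.

\begin{table}[ht]
\centering
\begin{tabular}{l|cccc}
$p$&5&7&11&13\\ \hline
$T_p$ (rounded)&1.19&1.56&3.19&4.89\\
$q$ from Theorem \ref{th:upper}&2&3&7&7\\
$q$ from \cite{EK}&7&17&193&1619\\
$q$ from \cite{Zhang}&13&89&105\,871&11\,709\,007
\end{tabular}
\caption{The least prime $q$ with $\ord_p(q)=p-1$ to which each criterion applies. The last two rows are quoted from \cite{EK}.}\label{tab}
\end{table}
\end{example}

\begin{corollary}\label{cor:principal}
Let $q\ne p$ be a prime with $q^{\ord_p(q)}>T_p^{p-1}$. Then all principal minors of the complex Fourier matrix of size $pq$ are nonzero. This applies to the sizes $143$, $187$, $209$ and $247$.
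\end{corollary}

\begin{proof}
By \cite[Theorem 1.4]{CLMP}, the conclusion holds whenever all principal minors of $F_p$ are nonzero in characteristic $q$. This is guaranteed by Theorem \ref{th:upper}. For the examples, note that $13$, $17$ and $19$ are primitive roots modulo $11$, and that $19$ is one modulo $13$.
\end{proof}

\begin{remark}\label{rem:trace}
Zhang's constant is $\Gamma=\max_A s_A(1,\ldots,1)$, and the constant of \cite{EK} is $\Gamma'=\max_{A,B}|\Tr(s_{A,B})|$ with $\Tr=\sum_l\sigma_l$. Schur polynomials have nonnegative coefficients, so $\Gamma'\le(p-1)\Gamma$.

To bound both from below, let $k=\lfloor p/12\rfloor\ge2$ and $B=\{0,\ldots,k-1\}$. By \eqref{eq:galois} and \eqref{eq:norm}, some $A$ has $|D_{A,B}|\ge1$. All differences $\omega^{b}-\omega^{b'}$ with $b,b'\in B$ have modulus at most $\pi/6$, so $s=s_{A,B}$ satisfies $|s|\ge(6/\pi)^{k(k-1)/2}$. Translating $A$ modulo $p$ replaces $s$ by $\pm\omega^ts$, and every $t$ occurs. Since $ps=\sum_{t=0}^{p-1}\omega^{-t}\Tr(\omega^ts)$, we get $\Gamma'\ge|s|$. Thus both constants are at least $e^{cp^2}$ for large $p$.
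\end{remark}

\section{Minors with large divisors}\label{sec:lower}
A minor of large absolute value can have a small norm, since its conjugates may be small. We avoid this by choosing $A$ and $B$ so symmetric that all conjugates agree up to sign. It then remains to show that one of these special minors is large.

Until Section \ref{sec:all}, let $p\equiv3\pmod4$, so that $n$ is an integer and $d=2n-1$. Let $A=\{a_1<\ldots<a_{2n}\}$ be the set of squares in $\Z/p$, including $0$. Let $\chi$ be the Legendre symbol and $G=\sum_a\chi(a)\omega^a$ the Gauss sum, so that $G^2=-p$ and $\sigma_l(G)=\chi(l)G$.

\begin{lemma}\label{lem:rational}
For every $S\in\binom{\{1,\ldots,d\}}{n}$ there is an integer $c_S$, prime to $p$, with
\[
D_{A,S\cup-S}=c_S\,G^n.
\]
In particular, $N_p\ge|c_S|$.
\end{lemma}

\begin{proof}
Write $D=D_{A,S\cup-S}\ne0$. If $l$ is a square, then $l\cdot A=A$, while $l=-1$ preserves $S\cup-S$. These elements generate $(\Z/p)^\times$. By \eqref{eq:galois}, the map $l\mapsto\sigma_l(D)/D$ is therefore a character with values $\pm1$. It is trivial or equal to $\chi$, so $D=c$ or $D=cG$ with $c\in\Q$. As $D^2$ is an algebraic integer, $pc^2\in\Z$ and hence $c\in\Z$.

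Using $p=-G^2$, we may write $D=c_SG^e$ with $p\nmid c_S$. We have $\Nm(G)=p^d$. By Lemma \ref{lem:norm}, the exponent of $p$ in $\Nm(D)$ is $n(2n-1)=nd$. Thus $e=n$.
\end{proof}

We will compute the sum of the squares $c_S^2$. For a polynomial $f=\sum_\nu f_\nu y^\nu$ in $m$ variables, put $\nu!=\prod_t\nu_t!$ and
\[
\|f\|^2=\sum_\nu\nu!\,|f_\nu|^2=\pi^{-m}\int_{\C^m}|f(y)|^2e^{-|y|^2}\,\mathrm{d}y.
\]
For homogeneous $f$, this is the Bombieri norm \cite{BBEM} up to normalization. The integral shows that it is invariant under unitary substitutions. Hence, if $f$ is homogeneous of degree $e$ and $U\in\C^{m\times m}$ satisfies $U^*U=pI$, then
\begin{equation}\label{eq:unitary}
\|f(Uw)\|^2=p^e\|f\|^2.
\end{equation}

Take variables $y_1,\ldots,y_d$, and extend the indices to $\Z/p$ by $y_0=0$ and $y_{-t}=-y_t$. We consider the Pfaffian
\[
P=\operatorname{Pf}\left(y_{a_j-a_i}\right)_{i,j=1,\ldots,2n}\in\Z[y_1,\ldots,y_d],
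\]
which is homogeneous of degree $n$. The expansion in the next proof is a case of the minor summation formula \cite{IW}.

\begin{lemma}\label{lem:identity}
We have $\sum_Sc_S^2=\|P\|^2$, where $S$ runs through $\binom{\{1,\ldots,d\}}{n}$.
\end{lemma}

\begin{proof}
The matrix $U=(\omega^{tb}-\omega^{-tb})_{t,b=1,\ldots,d}$ satisfies $U^*U=pI$, by the orthogonality of the discrete sine transform. Substitute $y=Uw$. Let $e_1,\ldots,e_{2n}$ be the standard basis of $\C^{2n}$ and $v_b=\sum_i\omega^{a_ib}e_i$. The coefficient of $e_i\wedge e_j$ in $v_{-b}\wedge v_b$ is $\omega^{(a_j-a_i)b}-\omega^{-(a_j-a_i)b}$, so
\[
\sum_{i<j}y_{a_j-a_i}\,e_i\wedge e_j=\sum_{b=1}^dw_b\,v_{-b}\wedge v_b.
\]
Take the $n$-th exterior power and divide by $n!$. The coefficient of $e_1\wedge\ldots\wedge e_{2n}$ on the left is the Pfaffian. The forms $v_{-b}\wedge v_b$ commute and have square zero, so we obtain
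\[
P(Uw)=\sum_S\pm D_{A,S\cup-S}\prod_{b\in S}w_b.
\]
All monomials on the right are squarefree, and Lemma \ref{lem:rational} gives $\|P(Uw)\|^2=p^n\sum_Sc_S^2$. Now apply \eqref{eq:unitary}.
\end{proof}

Because of the weights $\nu!$, a single monomial with large exponents makes $\|P\|$ large. We only have to find one that does not cancel.

\begin{lemma}\label{lem:matching}
The polynomial $P$ contains a monomial $y^\nu$ with coefficient $\pm1$ and $\nu!\ge n!/\binom dn$.
\end{lemma}

\begin{proof}
View $\Z/p$ as a cycle with $p$ edges, and call the distance between two vertices the length of this pair. The Pfaffian is a sum over the perfect matchings of $A$. A matching with $\nu_t$ pairs of length $t$, for $t=1,\ldots,d$, contributes $\pm y^\nu$.

The points of $A$ cut the cycle into $2n$ arcs. Taking every second arc splits the edges into two sets $E$ and $E'$. Since $p$ is odd, we may assume $\#E\le d<\#E'$. Let $\mathcal M$ match the two ends of each arc of $E$. Its total length is $\#E$.

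We claim that every other perfect matching has larger total length. Given a perfect matching, join each pair by its shortest path. The edges that are used an odd number of times form a subgraph whose set of vertices of odd degree is $A$. Such a subgraph is determined by whether it contains one given edge, so it is $E$ or $E'$. The total length is therefore at least $\#E$. If equality holds, then all paths lie in $E$. Each component of $E$ contains exactly two points of $A$, so the matching is $\mathcal M$.

A monomial determines the total length. Hence the monomial $y^\nu$ of $\mathcal M$ has coefficient $\pm1$. The lengths of the $n$ pairs of $\mathcal M$ can be arranged into $n!/\nu!$ distinct sequences. Each is a sequence of $n$ positive integers with sum at most $d$, and there are $\binom dn$ such sequences in all.
\end{proof}

\begin{theorem}\label{th:modulus}
Let $p=4n-1$ be a prime. Then
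\[
\binom{2n-1}{n}^{-1}\sqrt{n!}\ \le\ N_p\ \le\ T_p\ \le\ n^{n/2}.
\]
\end{theorem}

\begin{proof}
Lemmas \ref{lem:identity} and \ref{lem:matching} give $\sum_Sc_S^2\ge n!/\binom dn$. The sum has $\binom dn$ terms, and each is at most $N_p^2$ by Lemma \ref{lem:rational}. The upper bound follows from $N_p^{p-1}\le M_p$ and Theorem \ref{th:upper}.
\end{proof}

Since $n!\ge(n/e)^n$ and $\binom{2n-1}{n}\le4^n$, this proves both parts of Theorem \ref{th:main} for $p\equiv3\pmod4$.

\begin{example}
For $p=11$ we have $A=\{0,1,3,4,5,9\}$. The $15$ perfect matchings give distinct monomials. Ten have the form $y_s^2y_t$ and five are squarefree, so $\|P\|^2=25$. The ten sets $S\cup-S$ form two orbits of size five under dilation, and $|c_S|$ is constant on each orbit. By Lemma \ref{lem:identity}, the two values must be $1$ and $2$. This recovers the failure of Chebotar\"ev's theorem for $p=11$ in characteristic $2$, see \cite{Zhang}.
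\end{example}

\subsection{Arbitrary odd primes}\label{sec:all}
If $-1$ is a square, then Lemma \ref{lem:rational} is not available. We use minors with at most two conjugates up to sign, and a determinant in place of the Pfaffian. Let $p$ be any odd prime, and let $Q$ and $Q'$ be the sets of nonzero squares and of nonsquares. With independent variables $y_t$, $t\in\Z/p$, put
\[
\Delta=\det\left(y_{a'-a}\right)_{a\in Q,\,a'\in Q'}.
\]
The Fourier expansion of such determinants, and the greedy choice of a monomial that does not cancel, come from Arsovski's proof of Snevily's conjecture \cite{Arsovski}, in the form given in \cite{HKK}. In addition, we need this monomial to have large exponents.

\begin{lemma}\label{lem:identity2}
We have $\sum_{\#B=d}\Nm(s_{Q,B})^{2/d}=p\,\|\Delta\|^2$.
\end{lemma}

\begin{proof}
Substitute $y=F_pw$, so that $y_{a'-a}=\sum_b\omega^{-ab}w_b\,\omega^{a'b}$. The Cauchy--Binet formula gives
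\[
\Delta(F_pw)=\sum_{\#B=d}\overline{D_{Q,B}}\,D_{Q',B}\prod_{b\in B}w_b.
\]
By \eqref{eq:unitary}, we get $\sum_B|D_{Q,B}D_{Q',B}|^2=p^d\|\Delta\|^2$. By \eqref{eq:galois} and \eqref{eq:norm},
\[
|D_{Q,B}D_{Q',B}|^d=\Nm(D_{Q,B})=p^{d(d-1)/2}\Nm(s_{Q,B}),
\]
and the claim follows.
\end{proof}

\begin{lemma}\label{lem:greedy}
The polynomial $\Delta$ contains a monomial $y^\nu$ with coefficient $\pm1$ and $\nu!\ge2^{-25p}\,d!$.
\end{lemma}

\begin{proof}
We match $Q$ with $Q'$ in steps $t=1,\ldots,p-1$. In step $t$, each unmatched $a\in Q$ is matched with $a+t$, provided that $a+t$ is an unmatched element of $Q'$. Let $\nu_t$ be the number of pairs formed in step $t$. The result is a bijection, since two remaining elements $a\in Q$ and $a'\in Q'$ would have been matched in step $a'-a$.

Consider any bijection with the same monomial $y^\nu$, and suppose that its pairs of difference less than $t$ agree with ours. Its $\nu_t$ pairs of difference $t$ are then among the $\nu_t$ pairs available in step $t$, so they also agree with ours. By induction the two bijections coincide, and $y^\nu$ has coefficient $\pm1$.

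Next we estimate $u_L=\sum_{t>L}\nu_t$. This is the number of elements of $Q$ that are unmatched after step $L$, and we call these elements free. Let $1\le L<p$ and put $C_j(x)=\sum_{i=0}^{j-1}\chi(x-i)$. Suppose that the arc $\{x-L+1,\ldots,x\}$ contains a free element, and let $a$ be the first one. Let $a+t$ be a nonsquare on the arc from $a$ to $x$, where $1\le t<L$. It was not matched with $a$ in step $t$, so it was matched earlier, and its partner lies strictly between $a$ and $a+t$. Hence the number of free elements from $a$ to $x$ is at most the sum of $\chi$ over this arc. Every free element lies in $L$ arcs with $L$ points, and thus
\begin{equation}\label{eq:free}
L\,u_L\le\sum_{x\in\Z/p}\max_{1\le j\le L}|C_j(x)|.
\end{equation}
From $\sum_x\chi(x)\chi(x+i)=-1$ for $i\ne0$, we get $\sum_xC_j(x)^2=j(p-j)\le jp$. For $L=\ell^3$, rounding $j$ up to a multiple of $\ell^2$ shows
\[
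\max_{1\le j\le L}|C_j(x)|\le\ell^2+\Big(\sum_{i=1}^{\ell}C_{i\ell^2}(x)^2\Big)^{1/2}.
\]
By the Cauchy--Schwarz inequality, the right-hand side of \eqref{eq:free} is at most $2p\ell^2$. Therefore $u_{\ell^3}\le2p/\ell$. This also holds for $\ell^3\ge p$, where $u_{\ell^3}=0$.

Since $\log_8t\le\#\{i\ge0:8^i<t\}$, we conclude
\[
\sum_{t\ge1}\nu_t\log_8t\le\sum_{i\ge0}u_{8^i}\le4p,
\qquad\text{that is,}\qquad\prod_{t\ge1}t^{2\nu_t}\le2^{24p}.
\]
Finally, the multinomial theorem gives
\[
\frac{d!}{\nu!}\prod_{t\ge1}t^{-2\nu_t}\le\Big(\sum_{t\ge1}t^{-2}\Big)^d\le2^d,
\]
and so $d!/\nu!\le2^{25p}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
The statement on $N_p$ follows from Theorem \ref{th:modulus}. The sum in Lemma \ref{lem:identity2} has at most $2^p$ terms, each at most $M_p^{2/d}$. Lemma \ref{lem:greedy} therefore gives $M_p^{2/d}\ge2^{-26p}\,d!$. Together with Theorem \ref{th:upper}, we obtain
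\[
2^{-7p}(d!)^{1/4}\le M_p^{1/(p-1)}\le n^{n/2},
\]
and both bounds are $p^{p/8}e^{O(p)}$.
\end{proof}

\begin{remark}
For the real Vandermonde matrix $(x_j^m)_{j,m=1,\ldots,d}$ with $x_j=\omega^j+\omega^{-j}$, the same question has the different answer $\exp(\Theta(p^3))$. Its minors are nonzero by \cite{EK}, and all their conjugates have modulus at most $d!\,2^{d^2}$. This gives the upper bound. For the lower bound, let $k=\lfloor d/4\rfloor$. The minor with rows $1,\ldots,k$ and exponents $4,8,\ldots,4k$ is divisible by $z=\prod_{i<j\le k}(x_i^2+x_j^2)$. Each factor is congruent to $8$ modulo $1-\omega$, and its norm is at least $2^{p-1}\Nm(x_ix_j)\ge2^{p-1}$. So $\Z[\omega]/(z)$ is admissible and has order at least $2^{(p-1)k(k-1)/2}$.
\end{remark}

\end{document}
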